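# Forks in highest density region plots

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the plot of conditional highest density regions against a scalar covariate near a *fork*, a point at which the region splits or gains an interval. We assume independent observations, a smooth conditional density with bounded support, and nondegenerate forks. The two boundary curves leaving a fork are shown to form a sharp wedge, and every other boundary curve has a corner at the same covariate value. This changes the rates of convergence. For densities with $k\ge2$ derivatives, the local minimax risk for the wrongly shaded area has order $n^{-k/(2k+2)}\log n$ if the plot has a fork and $n^{-k/(2k+2)}$ if it has none. The greatest distance from a wrongly shaded point to the true boundary has minimax order $n^{-(k-1)/(2k+2)}$ with a fork, whereas $O\{(\log n/n)^{k/(2k+2)}\}$ is attainable without one. Finally, for densities with three derivatives, we derive the asymptotic risk of the usual kernel plot. Its variance term is a sum over the forks. When there is a fork and the bias term does not vanish, the bandwidths that are optimal for density estimation are too small by a factor of order $(\log n)^{1/3}$.

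## 1 Introduction

In this paper we ask how well a highest density region plot can be estimated when its regions change their number of pieces. Let $f(y\mid x)$ be the conditional density of $Y$ given $X=x$. Its highest density region (HDR) of probability $p$ is the shortest set having that probability (Hyndman, 1996). Hyndman, Bashtannyk and Grunwald (1996) proposed displaying a kernel estimate of $f$ by shading these regions against $x$.

Our motivation is their Figure 4, which shows the daily maximum temperature in Melbourne given that of the day before. The 50% region is one interval after a mild day and two intervals after a day of 30–39°C. So the shaded band divides near 30°C. We call such a point a fork. Forks are a main reason for drawing HDRs instead of intervals, and it is natural to ask what they look like and what they cost.

One might expect a fork to behave like an ordinary contour, which divides at a rounded tip and is no harder to estimate there than elsewhere. But the threshold of an HDR moves with $x$ to keep the probability fixed, and at a fork it sticks to the height of the antimode. The gap therefore opens as a wedge. Its width is fixed by the probability constraint, while its position must be read from a nearly flat part of the density.

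The sharp theory that we know of does not cover this situation. Rates for level sets are obtained under a margin condition (Polonik, 1995; Tsybakov, 1997; Rigollet and Vert, 2009). Samworth and Wand (2010) found the asymptotic risk of a kernel HDR when the density crosses its threshold with nonzero slope, and Doss and Weng (2018) treated the multivariate case. Conditional regions were studied by Polonik and Yao (2000). Lei and Wasserman (2014) obtained minimax rates for them under a two-sided power bound on the distribution of $f(Y\mid x)$ near the threshold. Izbicki, Shimizu and Stern (2022) assume that this distribution has a bounded density. Both conditions fail at a fork. Ohn (2026) gives a minimax theory for conformal HDRs, and notes that one of its assumptions fails in a simulation model where critical points lie at the threshold.

Two ideas are borrowed. Our linearization away from the forks follows Samworth and Wand (2010). The sticking of a constrained level to a critical value has a counterpart in solid state physics, where the Fermi level is pinned at a singularity of the density of states (the singularities are those of Van Hove, 1953).

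Forks are defined in Section 2 and their shape is found in Section 3. Section 4 gives the risk of the kernel plot and its optimal bandwidths. In Section 5 we show that no estimator escapes the cost of a fork. The proofs are in Section 6.

## 2 Highest density region plots and their forks

We observe $n$ independent copies $(X_i,Y_i)$ of a pair of real random variables. The plot is drawn over $I=[0,1]$, which lies in the interior of the range of $X$. We assume that the density $h(x)$ of $X$ is positive, that $f(y\mid x)=0$ for $|y|\ge M$, and that $h$ and $f$ have bounded continuous derivatives up to order $k\ge2$. Partial derivatives are written $f_x$, $f_y$ and so on, and $|\cdot|$ applied to a set is its length or area.

Fix $0<p<1$ and define

$$\Pi(x,s)=\int f(y\mid x)\,1\{f(y\mid x)\ge s\}\,dy,\qquad t(x)=\sup\{s>0:\Pi(x,s)\ge p\}. \tag{1}$$

The HDR is $H_x=\{y:f(y\mid x)\ge t(x)\}$ and the plot is $H=\{(x,y):x\in I,\ y\in H_x\}$. Its boundary $\partial H$ consists of the roots of $f(y\mid x)=t(x)$. A root is an *edge* if $f_y\ne0$ there and a *fork* if $f_y=0$.

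Suppose that $f_{yy}\neq0$ at a fork $(x_0,z_0)$. Then the critical point $z_0$ continues to a curve $z(x)$. Put

$$v(x)=f(z(x)\mid x),\qquad Q(x)=\Pi(x,v(x)).$$

Thus $Q(x)$ is the probability of the HDR whose threshold just touches the critical point, and $Q(x_0)=p$. We call $f$ *regular* if no two forks have the same abscissa, and every fork has

$$0<x_0<1,\qquad f_{yy}(z_0\mid x_0)\ne0,\qquad Q'(x_0)\ne0 .$$

Lemma 1 shows that $Q'$ exists and that regularity survives small $C^2$ perturbations.

Regularity is also typical. Suppose that each $f(\cdot\mid x)$ has finitely many critical points of positive height, and that for all but countably many $x$ these are nondegenerate and have distinct heights. The exceptional $x$ and the ends of $I$ rule out countably many $p$. The other critical points lie on countably many arcs along which $Q$ is $C^1$. By Sard's theorem, $f$ is then regular for almost every $p$.

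The kernel estimator is $\hat f=\hat g/\hat h$, where

$$\hat g(x,y)=\frac1{nab}\sum_{i=1}^nK\Big(\frac{x-X_i}{a}\Big)K\Big(\frac{y-Y_i}{b}\Big),\qquad \hat h(x)=\frac1{na}\sum_{i=1}^nK\Big(\frac{x-X_i}{a}\Big). \tag{2}$$

We take $K$ to be even, Lipschitz and supported on $[-1,1]$, with $K'$ of bounded variation, $\int K=1$, and $\int s^jK(s)\,ds=0$ for $0<j<k$. The Epanechnikov kernel qualifies when $k=2$. Write $R(K)=\int K^2$ and $\sigma_K^2=\int s^2K(s)\,ds$. The kernel plot $\hat H$ is obtained by using $\hat f$ in (1), with $\hat H_x$ empty if $\hat h(x)\le0$.

We measure the error of an estimated plot $\tilde H$ by the wrongly shaded area $|\tilde H\triangle H|$ and by

$$D(\tilde H,H)=\sup\{\operatorname{dist}((x,y),\partial H):(x,y)\in\tilde H\triangle H\}. \tag{3}$$

This is at most the larger of the Hausdorff distances between the two plots and between their complements.

## 3 The shape of a fork

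The side of $x_0$ on which $Q(x)-p$ has the sign of $f_{yy}(z_0\mid x_0)$ will be called the *open* side, and the other the *closed* side.

**Theorem 1** *Let $f$ be regular. It has finitely many forks, and the number of intervals in $H_x$ is constant between them. At a fork $(x_0,z_0)$, put $t_0=t(x_0)$ and $S=\sum_i1/|f_y(y_i\mid x_0)|$, summed over the edges $y_i$ at $x_0$.*

*(a) Two edges leave the fork on the open side, and they satisfy*

$$y_\pm(x)=z(x)\pm\frac{|Q'(x_0)|}{2t_0}\,|x-x_0|+o(|x-x_0|). \tag{4}$$

*(b) The derivative of $t$ at $x_0$ is $v'(x_0)$ from the open side and $v'(x_0)+Q'(x_0)/(t_0S)$ from the closed side. The slope of each edge $y_i$ jumps at $x_0$ by an amount of size $|Q'(x_0)|/\{t_0S|f_y(y_i\mid x_0)|\}$.*

*(c) If there is a fork, the set $\{(x,y):x\in I,\ |f(y\mid x)-t(x)|\le e\}$ has area of order $e\log(1/e)$ as $e\to0$.*

The wedge (4) is a gap at an antimode and a new interval at a mode. To see why the tip cannot be rounded, differentiate $\Pi(x,t(x))=p$ away from the forks. This gives

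$$\frac{d}{dx}|H_x|=-\frac1{t(x)}\int_{H_x}f_x(y\mid x)\,dy,$$

which is bounded. A parabolic tip would change the length at an unbounded rate. The right side is also continuous, so the length taken up by the wedge must be returned by the other edges, and they bend to do so.

Thus a forked plot has corners however smooth $f$ may be. By (c), the usual margin condition with exponent one fails even after integrating over $x$.

### A special case

Let $f(\cdot\mid x)$ be an equal mixture of $\mathrm N(-\nu,1)$ and $\mathrm N(\nu,1)$, where $\nu=\nu(x)>1$ and $\nu'>0$. The far tails can be altered to give bounded support without changing the plot. The antimode is at zero and $Q=\Pr(|Y|\le y^*\mid x)$, where $y^*>0$ solves $\cosh(\nu y)=e^{y^2/2}$. With $T=\tanh(\nu y^*)$ and $\phi$ the standard normal density, differentiation gives

$$\frac{dQ}{d\nu}=\frac{2\phi(\nu)\,\nu T^2}{y^*-\nu T}>0 .$$

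Since $Q$ runs from 0 to 1 as $\nu$ runs over $(1,\infty)$, every $p$ gives exactly one fork, and it is nondegenerate. Here $t_0=\phi(\nu)$, so the sides of the wedge have slopes $\pm\nu'\nu T^2/(y^*-\nu T)$.

## 4 Asymptotic risk of the kernel plot

Suppose there is no fork at $x$. Let $y_j$ be the edges there and put $m_j=|f_y(y_j\mid x)|$. For a function $\xi$ of $y$, define

$$\theta_x(\xi)=\frac{\sum_j\xi(y_j)/m_j+t(x)^{-1}\int_{H_x}\xi}{\sum_j1/m_j},\qquad L_x(\xi)=\sum_j\frac{|\xi(y_j)-\theta_x(\xi)|}{m_j}. \tag{5}$$

To first order, adding $\xi$ to the density raises the threshold by $\theta_x(\xi)$ and changes the shading of a set of length $L_x(\xi)$. Note that $L_x$ is a seminorm.

For $k=2$, Hyndman et al. (1996) found the leading bias of $\hat f$ to be

$$\beta_0(x,y)=\frac{\sigma_K^2}{2}\Big\{a^2\Big(f_{xx}+2\frac{h'}{h}f_x\Big)+b^2f_{yy}\Big\}.$$

We shall call the bandwidths *admissible* if $a\asymp b$ and $b$ is within a fixed power of $\log n$ of $n^{-1/(2k+2)}$.

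**Theorem 2** *Let $k=2$, let $f$ be regular, and let $f$ and $h$ have three bounded continuous derivatives. For admissible bandwidths,*

$$\mathsf E|\hat H\triangle H|=\frac{A\log(1/b)}{\sqrt{nab}}+\int_IL_x(\beta_0)\,dx+o\Big(\frac{\log n}{\sqrt{nab}}+b^2\Big), \tag{6}$$

*where the integral is $O(b^2)$ and*

$$A=\frac{4R(K)}{\sqrt\pi}\sum_{\text{forks}}\frac{t(x_0)^{3/2}}{|f_{yy}(z_0\mid x_0)|\;|Q'(x_0)|\;\sqrt{h(x_0)}}. \tag{7}$$

The bias term collects contributions from the whole boundary, but the leading variance term comes from the forks alone. The bias is almost the same on the two sides of a narrow wedge, so the threshold absorbs it. The noise on the two sides is almost independent, and it displaces the wedge by an amount inversely proportional to the distance from the fork.

### Optimal bandwidths

Fix the ratio $a/b=\gamma$, so that the integral in (6) equals $Bb^2$ for some $B\ge0$. If $A$ and $B$ are positive, the risk is asymptotically minimized among admissible bandwidths by

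$$b^*=\Big(\frac{A}{12B\sqrt\gamma}\Big)^{1/3}n^{-1/6}(\log n)^{1/3}.$$

The minimum is asymptotic to $3B(b^*)^2$, which has order $n^{-1/3}(\log n)^{2/3}$. The bandwidths that minimize the integrated mean square error of $\hat f$ have order $n^{-1/6}$ (Hyndman et al., 1996). They give a risk of order $n^{-1/3}\log n$, so their relative efficiency for a forked plot tends to zero. Since it does so only logarithmically, $b^*$ should be read as a benchmark for large samples.

### The modified estimator

Hyndman et al. (1996) also suggest removing the conditional mean $r(x)$ before smoothing and restoring it afterwards. When $r$ is known (their $\hat f_1$), this amounts to using (2) after the shear $y\mapsto y-r(x)$. The shear preserves area, as well as $t$, $h$, $f_{yy}$ and $Q$. Hence (6) holds with the same $A$, and with the bias term computed from the sheared density. Centring therefore does not reduce the cost of a fork. We do not treat the version in which $r$ is estimated.

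## 5 Minimax rates

Fix $h$ and a regular $f_0$. Let $\mathcal F$ consist of the conditional densities $f$ satisfying the smoothness and support conditions of Section 2 for which all derivatives of $f-f_0$ of orders $0,\dots,k$ are bounded by $\rho$. The infima below are over all estimators.

**Theorem 3** *Let $k\ge2$ and let $\rho>0$ be sufficiently small.*

*(a) If $f_0$ has a fork, then*

$$\inf_{\tilde H}\sup_{f\in\mathcal F}\mathsf E|\tilde H\triangle H|\asymp n^{-k/(2k+2)}\log n,\qquad \inf_{\tilde H}\sup_{f\in\mathcal F}\mathsf E\,D(\tilde H,H)\asymp n^{-(k-1)/(2k+2)}.$$

*Both rates are attained by $\hat H$ with $a=b=n^{-1/(2k+2)}$.*

*(b) If $f_0$ has no fork, the first quantity has order $n^{-k/(2k+2)}$ and the second is $O\{(\log n/n)^{k/(2k+2)}\}$.*

For twice differentiable densities, a single fork thus raises the area error from $n^{-1/3}$ to $n^{-1/3}\log n$. It raises the error $D$ from at most $(\log n/n)^{1/3}$ to $n^{-1/6}$. There is no conflict with the smaller risk in Section 4, which used a third derivative to cancel the bias across the wedge.

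The loss is caused by fixing the probability. Consider a contour $f=s$ of fixed height on which $(f_x,f_y)\ne0$. Near it, $|f-s|$ is comparable to the distance from the contour. So the plug-in estimate attains the rates in (b), however often the number of intervals changes.

Our results do not cover serial dependence, which the Melbourne data have. Nor do they cover degenerate forks or vector-valued $X$ or $Y$.

## 6 Derivations

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the symbols $O$ and $\asymp$, are uniform in $x\in I$ and $f\in\mathcal F$. For Theorems 1 and 2 we take $f_0=f$.

### Local structure

**Lemma 1** *For small $\rho$, the interval $I$ can be divided into finitely many closed cells, each with numbers $t_*,\eta>0$ and two or more disjoint closed intervals $J_1,J_2,\dots$. A cell containing a fork of $f_0$ also has an interval $J_0$, disjoint from these, and a sign $\sigma$. For all $f\in\mathcal F$ and all $x$ in the cell:*

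*(i) $|t(x)-t_*|\le\eta/2$, and $|f(y\mid x)-t_*|\ge2\eta$ unless $y$ is interior to some $J_i$;*

*(ii) for $i\ge1$, $|f_y|\ge\eta$ on $J_i$, and $J_i$ contains exactly one edge;*

*(iii) $\sigma f_{yy}\ge\eta$ on $J_0$, which contains a critical point $z(x)$ with $|v(x)-t_*|\le\eta/2$;*

*(iv) $q=\sigma(Q-p)$ is $C^1$ with $|q'|\asymp1$, and its zero $x_0$ lies in the middle half of the cell and gives the only fork there;*

*(v) $\Pi(x,\cdot)$ is continuous and decreases at rate at least $c$ on $[t_*-\eta,t_*+\eta]$.*

**Proof:** Fix $x_*\in I$ and let $t_*$ be the threshold of $f_0$ there. The roots of $f_0(y\mid x_*)=t_*$ are isolated, so they are finite in number and $\Pi(x_*,t_*)=p$. At least two are edges, namely the ends of a component of $H_{x_*}$ of positive length. Surround the roots by small disjoint intervals, with $J_0$ around the fork if there is one. For small $\eta$, the inequalities for $f$, $f_y$, $f_{yy}$ and $v$ in (i)–(iii) hold strictly at $(x_*,f_0)$. They therefore hold for all nearby $(x,f)$.

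For such $(x,f)$ and $|s-t_*|\le\eta$, the equation $f=s$ has one root $y_i(x,s)$ in each $J_i$ with $i\ge1$. Let $\Pi_0(x,s)$ be the probability of $\{f\ge s\}$ after $J_0$ has been added to it (if $\sigma=1$) or removed from it (if $\sigma=-1$). The resulting set is a union of intervals with ends $y_i(x,s)$. So $\Pi_0$ is $C^1$, its derivatives depend continuously on $f$, and

$$-\partial\Pi_0/\partial s=s\sum_{i\ge1}1/|f_y(y_i(x,s)\mid x)|\asymp1 .$$

On $J_0$ put $\varphi(y)=\sigma\{f(y\mid x)-v(x)\}\ge0$, and let $G(\tau)$ be the probability of $\{y\in J_0:\varphi(y)<\tau\}$. Then

$$\Pi(x,s)=\Pi_0(x,s)-\sigma G(\sigma\{s-v(x)\}),$$

the last term being absent if there is no $J_0$. This proves (v). It also shows that $t(x)$ is continuous in $(x,f)$, which gives the bound on $t(x)$ in a smaller neighbourhood.

Next, $Q(x)=\Pi_0(x,v(x))$ and $v'(x)=f_x(z(x)\mid x)$, so $Q'$ is continuous in $(x,f)$. Put $\tau=\sigma\{t(x)-v(x)\}$. The equation $\Pi(x,t(x))=p$ becomes

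$$q=\lambda\tau+G(\tau), \tag{8}$$

where $\lambda\asymp1$ is the average of $-\partial\Pi_0/\partial s$ between $v(x)$ and $t(x)$. Hence $q$ and $\tau$ have the same sign, and there is a fork exactly when $q=0$. We obtain (iv) by shrinking first the cell and then $\rho$. Compactness of $I$ completes the proof. □

On the open side of a fork we have $q>0$, and $\{\varphi<\tau\}$ is an interval $(y_-,y_+)$ of length $w\asymp\sqrt\tau\asymp G(\tau)$. So (8) gives

$$w\asymp y_+-z(x)\asymp z(x)-y_-\asymp m_\pm\asymp q\asymp|x-x_0|, \tag{9}$$

where $m_\pm=|f_y(y_\pm\mid x)|$. On the closed side, taken to include $x_0$, we have $\tau\asymp q\le0$, and we set $y_\pm=z(x)$ and $w=0$.

If $y\in J_0$ is at distance $d$ from $\{y_-,y_+\}$, then $\eta\le\varphi''\le C$ gives

$$|f(y\mid x)-t(x)|\asymp\begin{cases}d(w+d)&\text{on the open side},\\ |q|+d^2&\text{on the closed side}.\end{cases} \tag{10}$$

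Put $m=\min_jm_j$. This has order $|x-x_0|$ on an open side and order one elsewhere.

We also need the form of $L_x$ near a fork. Write $\|\xi\|_x=\sum_j|\xi(y_j)|+\int_{H_x}|\xi|$. On an open side, let $\bar\xi$ be the average of $\xi(y_+)$ and $\xi(y_-)$ with weights $1/m_+$ and $1/m_-$. These weights have order $1/q$ and the other weights in (5) are bounded, so $\theta_x(\xi)-\bar\xi=O(q\|\xi\|_x)$. Also $|\xi(y_\pm)-\bar\xi|/m_\pm=|\xi(y_+)-\xi(y_-)|/(m_++m_-)$. Therefore

$$L_x(\xi)=\frac{2|\xi(y_+)-\xi(y_-)|}{m_++m_-}+O(\|\xi\|_x). \tag{11}$$

Away from the open sides, (11) holds without its first term. By (9), it follows that $L_x(\xi)\le C(\sup|\xi|+\sup|\xi'|)$.

Away from the forks, implicit differentiation gives $t'=\theta_x(f_x)$ and $y_j'=(t'-f_x)/f_y$. Hence $|y_j'|\le L_x(f_x)\le C$. So $\partial H$ is a union of a bounded number of uniformly Lipschitz graphs.

**Proof of Theorem 1:** The first assertions follow from Lemma 1. Let $x\to x_0$ from the open side. Then $G(\tau)\sim t_0w$ and $\tau=O(w^2)$, so (8) gives $w\sim q/t_0$. Continuity of $f_{yy}$ gives $y_\pm-z(x)\sim\pm w/2$, which proves (a). Moreover $t-v=O\{(x-x_0)^2\}$ on this side.

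On the closed side, (8) gives $t-v=(Q-p)/\lambda$ with $\lambda\to t_0S$. The edge $y_i(x,t(x))$ has one-sided slopes $(t'-f_x)/f_y$, so (b) follows.

By (10), the part of $J_0$ where $|f-t|\le e$ has length of order $\min(\sqrt e,e/w)$ on the open side. By (9), this integrates to order $e\log(1/e)$. The closed side contributes $O(e^{3/2})$ and the other $J_i$ contribute $O(e)$. This proves (c). □

### Perturbation of one region

**Lemma 2** *Fix $f\in\mathcal F$ and $x\in I$. Let $u=f(\cdot\mid x)+\xi$ vanish for $|y|\ge M+1$, where $|\xi|\le e_0$ and $\xi$ has Lipschitz constant $e_1$. Let $\hat t$ and $\hat H_x$ be the threshold and region of $u$. The following hold for $e_0$ below a sufficiently small constant.*

*(a) We have $|\hat t-t(x)|\le Ce_0$. Every point of $\hat H_x\triangle H_x$ outside $J_0$ is within $Ce_0$ of an edge. There is no such point in $J_0$ if $q<-Ce_0$.*

*(b) Suppose that $y\in J_0\cap(\hat H_x\triangle H_x)$ is at distance $d>Ce_0$ from $\{y_-,y_+\}$. Then there are $d'\ge d$ and a point $y'$, with both $y$ and $y'$ within $d'$ of $[y_-,y_+]$, such that*

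$$|\xi(y)-\xi(y')|\ge c\,d'(w+d'). \tag{12}$$

*(c) Suppose that $e_0\le cm^2$ and $e_1\le cm$, and that $q<-Ce_0$ if $x$ is on a closed side. Then*

$$|\hat H_x\triangle H_x|=L_x(\xi)+O(e_0e_1/m^2+e_0^2/m^3). \tag{13}$$

**Proof:** (a) For $s>e_0$, the integral of $u$ over $\{u\ge s\}$ lies between $\Pi(x,s+e_0)-Ce_0$ and $\Pi(x,s-e_0)+Ce_0$. So Lemma 1(v) gives the bound on $\hat t$. Consequently $|f-t|\le Ce_0$ wherever $u-\hat t$ vanishes or differs in sign from $f-t$. The other claims follow from Lemma 1(i), (ii) and (10).

(b) Choose a set $H^*$ with $\{u>\hat t\}\subset H^*\subset\{u\ge\hat t\}$ and $\int_{H^*}u=p$. Since $f=t+O(e_0)$ on $H^*\triangle H_x$,

$$0=\int_{H^*}u-\int_{H_x}f=t\,(|H^*|-|H_x|)+O(e_0).$$

Outside $J_0$ the two sets differ in length $O(e_0)$. Let $\Gamma$ be $J_0\setminus H^*$ if $\sigma=1$, and $J_0\cap H^*$ if $\sigma=-1$. It follows that

$$|\Gamma|=w+O(e_0).$$

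Note that $\sigma u\le\sigma\hat t$ on $\Gamma$, and $\sigma u\ge\sigma\hat t$ on $J_0\setminus\Gamma$.

Suppose first that $y$ lies outside $[y_-,y_+]$, say $y=y_++d$. Then $\sigma u(y)\le\sigma\hat t$. The interval $[y_-,y_++d/2]$ is longer than $\Gamma$, so it contains a point $y'$ with $\sigma u(y')\ge\sigma\hat t$. Hence

$$|\xi(y)-\xi(y')|\ge\varphi(y)-\varphi(y')\ge\varphi(y_++d)-\varphi(y_++d/2)\ge c\,d(w+d),$$

and we take $d'=d$.

Suppose next that $y\in(y_-,y_+)$. Then $d\le w/2$ and $\sigma u(y)\ge\sigma\hat t$. Strong convexity gives $\varphi(y)\le\tau-\eta dw/4$. As $|\varphi'|\le Cw$ on $[y_-,y_+]$, the set $\{\varphi<\tau-\eta dw/8\}$ has length at most $w-cd$, which is less than $|\Gamma|$. So some $y'\in\Gamma$ lies outside this set, and

$$|\xi(y)-\xi(y')|\ge\varphi(y')-\varphi(y)\ge\eta dw/8+\{\varphi(y')-\tau\}_+ .$$

By (10), this gives (12) with $d'$ the larger of $d$ and the distance from $y'$ to $[y_-,y_+]$.

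(c) Surround each edge $y_j$ by an interval of half-length $c'm$, with $c'$ so small that $f_y$ stays within $m_j/4$ of its value at $y_j$. These intervals are disjoint. By Lemma 1, (10) and the hypotheses, $u-\hat t$ has the sign of $f-t$ outside them. On each of them $u$ is strictly monotone. So each edge moves outwards by a signed amount $\delta_j=O(e_0/m)$, and $|\hat H_x\triangle H_x|=\sum_j|\delta_j|$.

Write $\varrho=e_0e_1/m^2+e_0^2/m^3$. Taylor's theorem and the probability constraint give, respectively,

$$\delta_j=\frac{\xi(y_j)-(\hat t-t)}{m_j}+O(\varrho),\qquad t\sum_j\delta_j+\int_{H_x}\xi=O(e_0^2/m).$$

Substituting the first relation into the second yields $\{\hat t-t-\theta_x(\xi)\}\sum_j1/m_j=O(\varrho)$. Hence $\delta_j=\{\xi(y_j)-\theta_x(\xi)\}/m_j+O(\varrho)$, which proves (13). □

### The kernel estimator

Write $\varepsilon=(nab)^{-1/2}$ and $\ell=\log n$. Let $\bar g=\mathsf E\hat g$, $\bar h=\mathsf E\hat h$ and $\bar f=\bar g/\bar h$. Then $\hat f-f=\beta+N$, where

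$$\beta=\bar f-f,\qquad N=\frac{\bar h}{\hat h}\,Z,\qquad Z=\frac{(\hat g-\bar g)-\bar f(\hat h-\bar h)}{\bar h}.$$

Taylor's theorem, applied to $fh$, $f_yh$ and $h$, gives $\beta=O(b^k)$ and $\beta_y=O(b^{k-1})$. Under the conditions of Theorem 2 it also gives $\beta=\beta_0+O(b^3)$ and $\beta_y=O(b^2)$.

Cover $I\times[-M-1,M+1]$ by a grid of squares $V$ of side $b$. Let $W_V$ be the supremum of $(|N|+b|N_y|)/\varepsilon$ over the part of $V$ lying above $I$.

**Lemma 3** *For admissible bandwidths there is an event $\Omega$, with $\Pr(\Omega^c)=O(1/n)$, on which $\sup_I|\hat h-\bar h|\le\varepsilon$ and $\max_VW_V\le C\sqrt\ell$. For any fixed collection of $j$ squares, $\mathsf E(1_\Omega\max W_V)\le C\sqrt{\log(2j)}$.*

**Proof:** We use the following inequality of Kiefer (1961). If $F_j$ is the empirical distribution function of $j$ independent observations from a bivariate distribution $F$, then $\Pr(\sqrt j\sup|F_j-F|>s)\le Ce^{-s^2}$, with $C$ universal.

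The kernels centred in $V$ are supported in a rectangle $V'$ of probability $O(ab)$. Let $P_n-P$ be the centred empirical measure. Since $K$ and $K'$ have bounded variation, integration by parts gives

$$\sup_V\big(|\hat g-\bar g|+b|\hat g_y-\bar g_y|\big)\le\frac C{ab}\sup_{V''}|(P_n-P)(V'')|,$$

where $V''$ ranges over the subrectangles of $V'$. Apply Bernstein's inequality to the number of observations in $V'$, and Kiefer's inequality conditionally on that number. This shows that the left side exceeds $s\varepsilon$ with probability at most $Ce^{-cs^2}$, for $s\le\sqrt{nab}$.

The same argument in one dimension shows that $\sup_I|\hat h-\bar h|>\varepsilon$ has probability at most $Ca^{-1}e^{-c/b}$. As $\bar f$ and $\bar f_y$ are bounded, a union bound gives $\Omega$. It also follows that $\Pr(1_\Omega W_V>s)\le Ce^{-cs^2}$ for all $s$, which implies the last claim. □

Both losses of $\hat H$ are bounded, so $\Omega^c$ contributes $O(1/n)$ to each risk. On $\Omega$ we apply Lemma 2 to $\xi=\beta+N$, with $e_0=C(b^k+\varepsilon\sqrt\ell)$ and $e_1=e_0/b$. Let $I_\delta$ be the set of $x\in I$ at distance at least $\delta$ from the abscissa of every fork.

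**Lemma 4** *Assume either the conditions of Theorem 2 or that $a=b=n^{-1/(2k+2)}$. Let $\delta=b\ell^\Lambda$, where $\Lambda$ is a sufficiently large constant. Then*

$$\mathsf E|\hat H\triangle H|=\int_{I_\delta}\mathsf E\{1_\Omega L_x(\beta+N)\}\,dx+O(\varepsilon\sqrt\ell\log\ell). \tag{14}$$

*If there is no fork, the remainder is $o(\varepsilon)$.*

**Proof:** Both $e_0$ and $\varepsilon$ are within a fixed power of $\ell$ of $b^k$, and $k\ge2$. So for large $\Lambda$, Lemma 2(c) applies throughout $I_\delta$. Its remainder integrates to $O(e_0e_1/\delta+e_0^2/\delta^2)=o(\varepsilon)$.

Now let $|x-x_0|<\delta$. In both settings $\beta_y=O(b^k+\varepsilon/b)$. When $\beta_y$ is not $O(b^k)$, we are in the second setting and $\beta=O(\varepsilon)$. Since $|y-y'|\le w+2d'$, the left side of (12) is therefore at most

$$Cb^k(w+d')+C\varepsilon\sqrt\ell\,\min\{(w+d')/b,\ 1\}.$$

Hence Lemma 2(a) and (b) give

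$$|\hat H_x\triangle H_x|\le Ce_0+C\varepsilon\sqrt\ell\,\min(1/b,1/w).$$

By (9), the integral of this over the open side is $O(\delta e_0+\varepsilon\sqrt\ell\log\ell)$. On the closed side the last term is needed only when $|x-x_0|\le Ce_0$, so the integral is $o(\varepsilon)$. □

**Proof of Theorem 2:** Both $\beta$ and $\beta_0$ are $O(b^2)$, as are their derivatives in $y$. So (11) gives $L_x(\beta)=O(b^2)$ and $L_x(\beta_0)=O(b^2)$. It also gives $L_x(\beta-\beta_0)=O(b^3/m)$ and, by Lemma 3, $\mathsf E\{1_\Omega L_x(N)\}=O(\varepsilon/m)$.

Split the integral in (14) at distance $\zeta=1/\ell$ from the forks. As $L_x$ is a seminorm, the integral over $I_\zeta$ equals

$$\int_{I_\zeta}L_x(\beta_0)\,dx+O\{(\varepsilon+b^3)\log\ell\}=\int_IL_x(\beta_0)\,dx+o(\varepsilon\ell+b^2).$$

On $I_\delta\setminus I_\zeta$ we may drop $\beta$ at a cost of $O(b^2\zeta)$. By (11), the closed sides contribute $o(\varepsilon)$. On an open side the integrand is

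$$\frac{2\,\mathsf E|Z(x,y_+)-Z(x,y_-)|}{m_++m_-}\{1+o(1)\}+O(\varepsilon)+o(\varepsilon/m).$$

Here we used $\bar h/\hat h=1+O(\varepsilon)$ on $\Omega$, and the Cauchy–Schwarz inequality to remove $1_\Omega$.

Since $w\ge c\delta>2b$, the kernels at $y_+$ and $y_-$ have disjoint supports. So $Z(x,y_+)-Z(x,y_-)$ is a sum of $n$ independent centred terms, each $O(\varepsilon^2)$, and its variance is

$$\varepsilon^2\{2R(K)^2t(x)/h(x)+O(b)\}.$$

Lindeberg's theorem applies along any sequence of such $x$. The standardized second moments are bounded, so first absolute moments converge. Hence, uniformly in $x$,

$$\mathsf E|Z(x,y_+)-Z(x,y_-)|\sim\frac{2R(K)}{\sqrt\pi}\Big\{\frac{t_0}{h(x_0)}\Big\}^{1/2}\varepsilon .$$

By (4),

$$m_++m_-=\int_{y_-}^{y_+}|f_{yy}|\,dy\sim\frac{|f_{yy}(z_0\mid x_0)|\,|Q'(x_0)|}{t_0}\,|x-x_0| .$$

Finally, $\int_\delta^\zeta ds/s\sim\log(1/b)$. Summing over the forks gives (6) and (7). □

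### Proof of Theorem 3

Put $a=b=n^{-1/(2k+2)}$, so that $\varepsilon=b^k$.

*Upper bounds.* By (11) and Lemma 3, $\mathsf E\{1_\Omega L_x(\beta+N)\}\le C\varepsilon/m$. So Lemma 4 bounds the expected area by $C\varepsilon\ell$ if there is a fork, and by $C\varepsilon$ if there is none.

If there is no fork, Lemma 2(a) gives $D\le Ce_0$ on $\Omega$ for any admissible bandwidths. Taking $a=b=(\ell/n)^{1/(2k+2)}$ instead gives the last bound in (b).

Now suppose there is a fork, and let $(x,y)$ be wrongly shaded. If $y\notin J_0$, the point is within $Ce_0$ of $\partial H$. If $y\in J_0$, then either $x$ is on the open side or $|x-x_0|\le Ce_0$. So the point is within $d+Ce_0$ of $\partial H$, where $d$ is as in Lemma 2(b). It remains to bound $d$ when $d>Ce_0$.

In that case (12) holds, and by (9) both $(x,y)$ and $(x,y')$ are within $C(w+d')$ of the fork. Let $W_j$ be the largest $W_V$ among the $O(4^j)$ squares within $C2^jb$ of the fork.

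- If $w+d'\le b$, the left side of (12) is at most $C(w+d')(\varepsilon/b)(1+W_0)$.
- If $2^{j-1}b<w+d'\le2^jb$ for some $j\ge1$, it is at most $C\varepsilon(1+W_j)$.

In either case

$$d\le C\,\frac\varepsilon b\sum_{j\ge0}2^{-j}(1+W_j).$$

The right side does not depend on $(x,y)$, and Lemma 3 gives $\mathsf E(1_\Omega W_j)\le C\sqrt{j+1}$. Summing over the forks, $\mathsf ED\le C(e_0+\varepsilon/b)=O(b^{k-1})$.

*Lower bounds.* We use the method of Assouad (1983). Let $C_0\ge1$ bound the slopes of the edges of $f_0$. Take smooth functions $\psi$ and $\chi$ as follows:

- $\psi$ is supported in $[-1,1]$, equals 1 on $[-\frac12,\frac12]$, and has integral zero;
- $\chi$ is supported in $(0,1)$, takes values in $[0,1]$, and equals 1 on $[\frac14,\frac34]$.

On the open side of a fork of $f_0$, take adjacent intervals $U_j=[x_j,x_j+b]$ at distance $jb$ from $x_0$, for $j_0\le j\le c/b$. Define

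$$\xi_j(x,y)=\alpha b^k\,\chi\Big(\frac{x-x_j}{b}\Big)\,\psi\Big(\frac{y-y_+(x_j)}{2C_0b}\Big),\qquad f_\omega=f_0+\sum_j\omega_j\xi_j,\quad\omega_j\in\{0,1\}.$$

The density $f_0$ is bounded away from zero on the supports of the $\xi_j$. So for a small constant $\alpha$ and large $n$, every $f_\omega$ belongs to $\mathcal F$.

Let $x$ be in the middle half of $U_j$. Then $\xi_j=\alpha b^k$ at $y_+(x)$. If $j_0$ is a large constant, (9) shows that $\xi_j=0$ at $y_-(x)$. Hence (5) gives

$$L_x(\xi_j)\ge\frac{\alpha b^k}{\max(m_+,m_-)}\ge\frac{c\alpha b^{k-1}}{j}.$$

Apply Lemma 2(c) to $f_0$, with $e_0=C\alpha b^k$, $e_1=C\alpha b^{k-1}$ and $m\asymp jb$. Its hypotheses hold for small $\alpha$, and its remainder is at most $C\alpha^2b^{k-1}/j^2$. So for small $\alpha$, changing $\omega_j$ changes the plot above $U_j$ by an area of at least $c\alpha b^k/j$. The plot above $U_j$ depends on no other coordinate of $\omega$.

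Changing $\omega_j$ alters the law of one observation by a $\chi^2$ divergence of at most $C\alpha^2b^{2k+2}=C\alpha^2/n$. For small $\alpha$, the two laws of the sample are therefore within $\frac12$ in total variation. By the triangle inequality, any estimator has expected area error above $U_j$ at least $c\alpha b^k/j$ when averaged over these two laws. Averaging over $\omega$ and summing over $j$ gives

$$\max_\omega\mathsf E|\tilde H\triangle H|\ge c\,b^k\sum_{j_0\le j\le c/b}\frac1j\ge c\,b^k\log n .$$

For $D$, use only $f_0$ and $f_0+\xi_{j_0}$. For each of them, $\partial H$ is a union of boundedly many uniformly Lipschitz graphs. So the area error above $U_{j_0}$ is at most $Cb\,D(\tilde H,H)$. Its expectation is at least $cb^k$ under one of the two laws, and hence $\mathsf ED\ge cb^{k-1}$.

If $f_0$ has no fork, use the same construction in any cell, with two of its edges in place of $y_\pm$. Now $m\asymp1$, so each of the $c/b$ intervals contributes $cb^{k+1}$ to the expected area. The total is $cb^k$. □
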